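# The Price of Time Fairness in Online Multiple Knapsack and Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

An online allocation algorithm is *time-fair* if no item's probability of being served depends on the order of arrival. This is known to be impossible when admissions are irrevocable, even for one knapsack. We determine the cost of time fairness when admitted items may be removed but never moved, as in preemptible cloud services and ad allocation with free disposal. Suppose that each item is eligible for at most $\Delta$ knapsacks, and that value densities within a knapsack vary by a factor of at most $\theta$. We give an exactly time-fair algorithm with competitive ratio $O(\log(2\Delta)\log(2\theta))$ for arbitrary knapsack-dependent values and weights. We prove a matching lower bound whenever $\log(2\theta)$ is at most a small power of $\Delta$. In particular, the optimal time-fair ratio for online bipartite matching and AdWords is $\Theta(\log\Delta)$, whereas it is constant without fairness. The lower bound holds even if the arrival order may change an item's probability by any constant factor.

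## 1 Introduction

Online allocation algorithms usually favor early arrivals. A threshold algorithm becomes more selective as its knapsack fills. Even a static price serves an early customer and turns away an identical late one once the stock is gone.

**Example 1.1.** *A cloud provider runs preemptible jobs on many servers. Each job has a bid, a size, and a set of servers that can host it. The provider must place or reject a job on arrival. It may later stop the job, but cannot migrate it. The provider would like to promise that a job's chance of being served depends on which jobs were submitted, and not on the order of submission.*

Can this promise be kept, and how much value does it cost? With one server the answer is easy: keep the densest jobs seen so far. With several servers, an early job must be placed before the provider knows which servers will be popular. If its server becomes crowded, stopping the job may be unfair, because the same job would have been sent elsewhere had it come later. Fairness thus turns past placements into obligations. We determine how quickly these obligations can accumulate.

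**Precursors to this work.** Arsenis and Kleinberg (2022) introduced time-independent fairness (TIF) for prophet inequalities. Lechowicz et al. (2024) brought it to the online knapsack problem with adversarial inputs, and showed that no nontrivial irrevocable algorithm satisfies it. They therefore studied a conditional relaxation, which protects only items arriving while the utilization lies in a given interval. Sun et al. (2024) obtained optimal random static prices for online selection and assignment. These prices treat arrivals equally only while stock lasts. To our knowledge, the competitive ratio achievable under unconditional time fairness has not been studied for adversarial matching or multiple knapsacks. Appendix A discusses further work and the origins of our techniques.

**Our contributions.** We require unconditional fairness and allow removal, without which no bounded ratio is possible (Obs. 3.2). Our main result (Cor. 4.9) is that the optimal competitive ratio is

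$$\Theta\big(\log\Delta\cdot(1+\log\theta)\big)\qquad\text{for }\Delta\ge2\text{ and }1+\log\theta\le\Delta^{1/300}.$$

The upper bound (Thm. 4.4) holds for every $\theta$, needs no small-item assumption, and uses no knowledge of the input length. A market equilibrium of the items seen so far determines each item's probability of service. The item's location is allowed to depend on the order, and this is necessary for any ratio below $\Delta$ (Prop. 3.4).

The lower bound (Thm. 4.8) is the main technical contribution. It holds for bipartite matching, and for approximate fairness. We construct graphs on which a fair algorithm effectively loses its right to remove items, so that it behaves like an irrevocable algorithm for a single knapsack.

## 2 Problem & Preliminaries

**Problem formulation.** There are $m$ knapsacks, each of capacity $1$. Item $j$ has a set $N_j$ of eligible knapsacks, and a weight $w_{ij}\in(0,1]$ and value $v_{ij}>0$ for each $i\in N_j$. Items have distinct names, which carry no information about arrival times. An *instance* is a finite set $S$ of items, and an input is an ordering of an instance.

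When an item arrives, the algorithm may remove any held items, and may then place the new item in one eligible knapsack where it fits. Rejected and removed items never return, and held items never move. The algorithm is not told when the input ends. Its profit is the total value held.

**Competitive analysis.** Let $\mathrm{OPT}(S)$ be the value of the best offline packing. A randomized algorithm is $c$-competitive if its expected profit is at least $\mathrm{OPT}(S)/c$ for every ordering of every instance $S$. The input is fixed independently of the algorithm's coins. We place no restriction on running time.

**Assumptions and additional notation.** We assume $|N_j|\le\Delta$ and $v_{ij}/w_{ij}\in[L_i,\theta L_i]$, where $\Delta$, $\theta$ and the $L_i$ are known. For one knapsack, $\theta$ is the usual ratio $U/L$. Bipartite matching, matching with weights on the offline vertices, and AdWords with hard budgets all have $\theta=1$. Logarithms are in base two, and $x^+=\max\{x,0\}$.

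**Existing results.** Without removal, the optimal ratio is $1+\ln\theta$ for one knapsack with small items (Zhou et al., 2008). It is $e/(e-1)$ for bipartite matching (Karp et al., 1990) and for AdWords with small bids (Mehta et al., 2007). With removal and small items, a ratio approaching $e/(e-1)$ is achievable for arbitrary values (Feldman et al., 2009). Thus, without fairness, the ratio in these settings does not grow with $\Delta$, and removal eliminates the dependence on $\theta$.

## 3 Time Fairness

This section defines fairness and records some elementary limits. Proofs are in Appendix B.

### 3.1 Time-Independent Fairness with removal

**Definition 3.1 (TIF).** Let $\gamma\ge1$. An algorithm is *$\gamma$-TIF* if, for every instance $S$, item $j\in S$, and orderings $\sigma,\sigma'$ of $S$,

$$\Pr[j\text{ is held after }\sigma]\le\gamma\Pr[j\text{ is held after }\sigma'].$$

It is *TIF* if this holds with $\gamma=1$. We then write $p_j(S)$ for the common probability.

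Since every prefix of an input is itself an input, the requirement applies at all times.

**Observation 3.2.** *A TIF algorithm satisfies $p_j(T)\le p_j(S)$ whenever $j\in S\subseteq T$. If it never removes items, then $p_j(S)$ depends only on $j$, and its competitive ratio is unbounded.*

Without removal, Definition 3.1 therefore gives essentially the notion that Lechowicz et al. (2024) showed to be infeasible.

### 3.2 The power and limits of removal

**Proposition 3.3.** *If all weights are at most $\varepsilon<1$, there is a TIF algorithm with competitive ratio $\Delta/(1-\varepsilon)$.*

For one knapsack with small items, fairness is therefore essentially free. The algorithm of Proposition 3.3 also makes the location of each item independent of the order. Any improvement in $\Delta$ must give this up.

**Proposition 3.4.** *Suppose that, for all $i$ and $j$, the probability that $j$ is held in $i$ is independent of the order. Then the competitive ratio is at least $\Delta-o(1)$ as $m\to\infty$, even for unweighted matching.*

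It also matters that the eligible knapsacks are alternatives.

**Proposition 3.5.** *If each item instead needs two specified unit-capacity resources simultaneously, every TIF algorithm has competitive ratio $\Omega(\sqrt m)$, even with unit values.*

## 4 Online Fair Algorithms

We define an order-independent market in §4.1, implement it online in §4.2, and prove optimality in §4.3. Full proofs are in Appendices C and D.

### 4.1 Clearing cutoffs

Let $\kappa=\lfloor\log\theta\rfloor+1$ and $\delta=1/\Delta$. The *class* of an eligible pair $(i,j)$ is

$$k_{ij}=\left\lfloor\log\frac{v_{ij}}{w_{ij}L_i}\right\rfloor\in\{0,\dots,\kappa-1\}.$$

Given *cutoffs* $\pi\in[0,\kappa]^m$, knapsack $i$ offers item $j$ the fraction

$$\varphi_{ij}(\pi)=\min\{1,(k_{ij}+1-\pi_i)^+\}.$$

Item $j$ ranks its eligible knapsacks by decreasing value, breaking ties by index. Write $i'\succ_j i$ if it prefers $i'$ to $i$. From each offer it takes a *base share* of up to $\delta$. From what remains of the offers it takes *surplus shares*, in order of preference, up to a total of $1$. Formally,

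$$b_{ij}=\min\{\varphi_{ij},\delta\},\qquad s_{ij}=\min\{(\varphi_{ij}-\delta)^+,\rho_{ij}\},\qquad \rho_{ij}=\Big(1-\sum_{i'\succ_j i}(\varphi_{i'j}-\delta)^+\Big)^+ .$$

Its *demand* for knapsack $i$ is

$$x_{ij}(\pi)=b_{ij}+s_{ij}=\min\{\varphi_{ij},\ \delta+\rho_{ij}\}.\tag{1}$$

An item's demands sum to at most $2$, and will be scaled down below. Call $\pi$ *feasible for $S$* if $\sum_{j\in S}w_{ij}x_{ij}(\pi)\le1$ for every $i$.

**Lemma 4.1.** *Every instance $S$ has a coordinatewise least feasible vector $\pi(S)$. If $S\subseteq T$, then $\pi(S)\le\pi(T)$. Moreover,*

$$\sum_{i,j}v_{ij}x_{ij}(\pi(S))\ge\mathrm{OPT}(S)/3 .$$

An online algorithm cannot follow these demands, since they shift between knapsacks as cutoffs rise. However, each item's *total* demand only decreases.

### 4.2 An exactly fair algorithm

**Clearing Cutoffs with Trimming (CCT).** Put

$$\Lambda=1+2\kappa(\lceil\log\Delta\rceil+1).$$

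Let $S_j$ be the set of items that have arrived up to and including $j$. When $j$ arrives, record its surplus shares $s^\circ_{ij}=s_{ij}(\pi(S_j))$.

Suppose now that the set of arrived items is $S\ni j$. Trim the recorded shares of $j$ down to the total $\sum_i s_{ij}(\pi(S))$, deleting mass from the least preferred knapsacks first. Call the trimmed shares $\tilde s_{ij}$, and set

$$y_{ij}=\big(b_{ij}(\pi(S))+\tilde s_{ij}\big)/\Lambda .$$

CCT rounds $y$ online using Lemma 4.3.

**Lemma 4.2.** *The trimming is well defined, and each $y_{ij}$ is nonincreasing after $j$ arrives. At all times:*

1. *$\sum_i y_{ij}=\frac1\Lambda\sum_i x_{ij}(\pi(S))\le1$ for every $j$;*
2. *$\sum_i v_{ij}y_{ij}\ge\frac1\Lambda\sum_i v_{ij}x_{ij}(\pi(S))$ for every $j$;*
3. *$\sum_j w_{ij}y_{ij}\le1$ for every $i$.*

*Proof sketch.* The main point is (3). Surplus shares come only from offers larger than $1/\Delta$. The range of a cutoff splits into $O(\kappa\log(2\Delta))$ stages, within each of which such an offer falls by at most half. Increases in other cutoffs only add to the demand for this knapsack. Hence the surplus recorded during a stage is at most twice the demand at the end of that stage, which is feasible. ∎

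**Lemma 4.3.** *Suppose $y$ is revealed online, each $y_{ij}$ is nonincreasing after $j$ arrives, and $\sum_i y_{ij}\le1$ and $\sum_jw_{ij}y_{ij}\le1$ always hold. Then an online algorithm can maintain a feasible packing in which, at all times, $j$ is held in $i$ with probability exactly $y_{ij}/6$.*

**Theorem 4.4.** *CCT is TIF and $18\Lambda$-competitive, where $\Lambda=O(\log(2\Delta)\log(2\theta))$.*

*Proof.* By Lemmas 4.2 and 4.3, item $j$ is held with probability $\sum_i x_{ij}(\pi(S))/(6\Lambda)$, which does not depend on the order. By Lemmas 4.1 and 4.2, the expected profit is at least $\mathrm{OPT}(S)/(18\Lambda)$. ∎

CCT ignores names, so it also serves identical items with identical probabilities. For matching, the assumption of bounded values can be dropped.

**Corollary 4.5.** *Edge-weighted bipartite matching with removal and arbitrary positive values has a TIF algorithm with competitive ratio $O(\log(2\Delta)\log(2m))$.*

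### 4.3 A matching lower bound

Suppose that a $\gamma$-TIF, $c$-competitive algorithm exists for every $m$, and put $\bar c=\gamma c$.

We work with *groups* of items. Each group has a common value and is exactly large enough to fill a designated set of knapsacks. Its eligibility graph is the $t$-th tensor power of a hypercube of constant dimension, where $t=\Theta(\log\Delta)$. When groups with values $v_1,\dots,v_n$ compete, the algorithm must guarantee group $k$ some average probability of service, whatever arrives outside the designated set. We call this its *share* and denote it by $g_k(v_1,\dots,v_n)$. The formal definition is in Appendix D.2.

Write $\hat g_k=g_k(v_1,\dots,v_k)$ for the share of group $k$ on its arrival. Competitiveness forces these shares to have a large sum.

**Lemma 4.6.** *For every integer $h\ge1$, there is a sequence $v_1,\dots,v_N\in[1,\theta]$ such that $\hat g_k\ge2^{-h}/\bar c$ for all $k$, and*

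$$\sum_k\hat g_k\ge\frac{h(1+\log\theta)}{48\bar c}.$$

On one knapsack a large sum is harmless, since old shares can be reduced. The next lemma shows that with many knapsacks it is not.

**Lemma 4.7.** *If a sequence satisfies $\hat g_k\ge2e^{-t/16}$ for all $k$, then $\sum_k\hat g_k\le16$.*

*Proof sketch.* After each group arrives, the adversary cuts the active knapsacks in half along one coordinate. One half is retired and receives no more items. Consider an item whose eligible knapsacks lie mostly on the active side of the cut. Its few retired knapsacks still entitle it to service. However, all candidate coordinates looked alike when the item was placed, so it is unlikely to be in a retired knapsack. The algorithm must keep it in an active one. The tensor power ensures that such items carry a constant fraction of the group's share. Each group thus leaves a permanent load of $\hat g_k/16$ on the knapsacks that stay active to the end. ∎

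**Theorem 4.8.** *Let $\gamma\ge1$, let $h\ge1$ be an integer, and let $\Delta\ge(2\lceil32\gamma\rceil)^{48h}$. If a $\gamma$-TIF, $c$-competitive algorithm exists for every $m$, then*

$$\gamma c\ \ge\ \min\Big\{2^h,\ \frac{h(1+\log\theta)}{768}\Big\}.$$

*This holds even if all weights equal $1$ and each item has a single value in $[1,\theta]$.*

*Proof.* Take $t=48h$, which the bound on $\Delta$ permits (Appendix D.1). If $\bar c\le2^h$, the sequence of Lemma 4.6 has $\hat g_k\ge4^{-h}\ge2e^{-3h}$ for all $k$. Lemma 4.7 then gives $h(1+\log\theta)/(48\bar c)\le16$. ∎

**Corollary 4.9.** *Let $\Delta\ge2$ and $1+\log\theta\le\Delta^{1/300}$. The best competitive ratio that TIF algorithms can guarantee for all $m$ is $\Theta(\log\Delta\cdot(1+\log\theta))$. For unweighted bipartite matching and for AdWords it is $\Theta(\log\Delta)$.*

*Proof.* The upper bound is Theorem 4.4. For the lower bound, take $\gamma=1$ and $h=\lfloor(\log\Delta)/288\rfloor$, and note that $2^h=\Omega(\Delta^{1/300}\log\Delta)$. If $h=0$, then $\Delta$ and $\theta$ are bounded and the claim is trivial. ∎

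## 5 Conclusion

Removal makes exact time fairness possible under adversarial inputs. For one knapsack with small items it costs almost nothing. For many knapsacks the optimal ratio is a product of two logarithms, and in particular the dependence on $\theta$ that removal normally eliminates returns.

Our lower bound uses a very large, unquantified number of knapsacks. The optimal ratio when $m$ is polynomial in $\Delta$ remains open, as does the exact ratio for very large $\theta$. It would also be useful to know how much migration suffices for a constant ratio.

## References

- S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.
- A. Alkan and D. Gale. Stable schedule matching under revealed preference. *J. Econ. Theory*, 2003.
- M. Arsenis and R. Kleinberg. Individual fairness in prophet inequalities. *EC*, 2022.
- Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 1995.
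- E. Azevedo and J. Leshno. A supply and demand framework for two-sided matching markets. *J. Polit. Econ.*, 2016.
- N. Buchbinder, K. Jain, and M. Singh. Secretary problems via linear programming. *Math. Oper. Res.*, 2014.
- C. En, Y. Faenza, A. Lodi, and G. Muñoz. Fair online resource allocation. arXiv:2606.18679, 2026.
- J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. *WINE*, 2009.
- A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. *SODA*, 2012.
- N. Immorlica, M. Mahdian, and V. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. *ACM Trans. Algorithms*, 2008.
- K. Iwama and S. Taketomi. Removable online knapsack problems. *ICALP*, 2002.
- M. Kapralov. Better bounds for matchings in the streaming model. *SODA*, 2013.
- R. Karp, U. Vazirani, and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
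- Y. Kawase and A. Iwasaki. Approximately stable matchings with general constraints. arXiv:1907.04163, 2019.
- A. Kelso and V. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.
- A. Lechowicz, R. Sengupta, B. Sun, S. Kamali, and M. Hajiesmaili. Time fairness in online knapsack problems. *ICLR*, 2024. arXiv:2305.13293.
- A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and generalized online matching. *J. ACM*, 2007.
- H. Nekouyan, B. Sun, R. Boutaba, and X. Tan. Risk-sensitive online selection with bounded adaptivity. arXiv:2512.02427, 2025.
- T. Roughgarden and M. Sundararajan. Quantifying inefficiency in cost-sharing mechanisms. *J. ACM*, 2009.
- Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. *Games Econ. Behav.*, 1990.
- B. Sun, H. Nekouyan Jazi, X. Tan, and R. Boutaba. Static pricing for online selection problem and its variants. arXiv:2410.07378, 2024.
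- Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.

# Supplementary material

## A Related Work

Buchbinder et al. (2014) studied secretary algorithms that select from every position with equal probability. Nekouyan et al. (2025) limit the number of price changes in online selection, and En et al. (2026) impose individual fairness within each arriving batch. The removable knapsack model is due to Iwama and Taketomi (2002). Kawase and Iwasaki (2019) use online algorithms with removal to construct approximately stable matchings. We use stable allocations to construct an online algorithm.

The least-cutoff argument in Lemma 4.1 follows the theory of markets with substitutes (Kelso and Crawford, 1982; Alkan and Gale, 2003; Azevedo and Leshno, 2016). Lemma 4.3 uses the standard idea of attenuating an acceptance probability to a prescribed value, as in Alaei (2014).

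The monotonicity in Observation 3.2 is a form of population monotonicity (Sprumont, 1990). Immorlica et al. (2008) combine this kind of monotonicity with random symmetries to prove limits on cost sharing. The sum of shares on arrival is analogous to the summability parameter of Roughgarden and Sundararajan (2009). Repeated halving of the active machines comes from online load balancing (Azar et al., 1995), and hidden directions in product graphs come from streaming lower bounds for matching (Goel et al., 2012; Kapralov, 2013). The proofs below do not rely on any theorem from these papers.

## B Proofs for Section 3

**Proof of Observation 3.2.** Present $S$ and then $T\setminus S$. If $j\in S$ is held at the end, it was held after $S$. This gives monotonicity.

Without removal, presenting $j$ first shows that $p_j(S)=p_j(\{j\})$. For a $c$-competitive algorithm this is at least $1/c$. Then $n$ items of weight $w$, all eligible only for the same knapsack, produce expected load at least $nw/c$. This exceeds $1$ for large $n$. ∎

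**Proof of Proposition 3.3.** Send each item to an independent, uniformly random eligible knapsack. Each knapsack sorts all items ever sent to it by decreasing density, with ties broken by name, and holds the longest prefix that fits. An item outside this prefix never re-enters it, so the rule is online. Its outcome does not depend on the order.

The prefix either contains every item sent or has weight greater than $1-\varepsilon$. Its value is therefore at least $1-\varepsilon$ times that of the best packing of those items. Finally, each item of an optimal solution is sent to its optimal knapsack with probability at least $1/\Delta$. ∎

**Proof of Proposition 3.4.** Take $M$ unit items, each eligible for one private knapsack and for the same $\Delta-1$ common knapsacks. Name the knapsacks uniformly at random. An item arriving first is placed in its private knapsack with probability at most $1/\Delta$, averaged over names. By hypothesis, this bounds its probability of being held there under every order. The expected profit is at most $M/\Delta+\Delta-1$, while $\mathrm{OPT}=M$. ∎

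**Proof of Proposition 3.5.** Take resources $u_a,u'_a$ for $a\in[k^2]$, and $k$ further resources called hubs. There is an item $\{u_a,u'_a\}$ for each $a$, and an item $\{u_a,o\}$ for each $a$ and each hub $o$. Average the probabilities $p_j$ over random names of items and resources.

In the sub-instance of the $k+1$ items containing $u_a$, all items are symmetric and at most one is held. By monotonicity, $\{u_a,u'_a\}$ has probability at most $1/(k+1)$ in the full instance. At most $k$ held items use hubs. The expected profit is thus at most $2k$, while $\mathrm{OPT}\ge k^2$ and $m=2k^2+k$. ∎

## C Proofs for Sections 4.1 and 4.2

By (1), $x_{ij}$ is continuous, nonincreasing in $\pi_i$, and nondecreasing in every other cutoff. Surplus shares are filled greedily, so

$$\sum_{i'\succeq_j i}s_{i'j}(\pi)=\min\Big\{1,\ \sum_{i'\succeq_j i}(\varphi_{i'j}(\pi)-\delta)^+\Big\}.\tag{2}$$

Each of these prefix sums is nonincreasing in $\pi$.

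**Proof of Lemma 4.1.** The feasible set is compact and contains $(\kappa,\dots,\kappa)$, where all offers vanish. It is closed under coordinatewise minimum. Indeed, if $\pi_i\le\pi'_i$, then passing from $\pi$ to $\min\{\pi,\pi'\}$ fixes cutoff $i$ and does not raise the others, so demand for $i$ does not increase. A feasible vector minimizing $\sum_i\pi_i$ is therefore the least one. Adding items shrinks the feasible set, which gives $\pi(S)\le\pi(T)$.

Now evaluate everything at $\pi=\pi(S)$. If $\pi_i>0$, then $\sum_jw_{ij}x_{ij}=1$, since otherwise $\pi_i$ could be lowered slightly without violating any constraint. Let $V=\sum_{i,j}v_{ij}x_{ij}$, and consider a pair $(i,j)$ used by an optimal packing.

*Case I: $\varphi_{ij}=1$.* The demand of $j$ for $i$ and for knapsacks it prefers to $i$ is at least

$$\min\{1,\delta+\rho_{ij}\}+(1-\rho_{ij})\ge1.$$

Hence $v_{ij}\le\sum_{i'}v_{i'j}x_{i'j}$. These pairs contribute at most $V$ in total.

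*Case II: $\varphi_{ij}<1$.* Then $\pi_i>k_{ij}\ge0$, so knapsack $i$ is fully demanded. Every $j'$ with $x_{ij'}>0$ satisfies $k_{ij'}+1>\pi_i$, and hence $k_{ij'}\ge k_{ij}$. Its density in $i$ is therefore at least half that of $j$. It follows that $v_{ij}\le2w_{ij}\sum_{j'}v_{ij'}x_{ij'}$. The optimal packing puts weight at most $1$ in $i$, so these pairs contribute at most $2V$ in total. ∎

**Proof of Lemma 4.2.** Cutoffs rise with time. Base shares therefore fall, and by (2) so does each item's total surplus. This shows that trimming is well defined and that $y_{ij}$ is nonincreasing. Statement (1) holds by construction, since $\sum_ix_{ij}\le2\le\Lambda$.

For statement (2), note that

$$\sum_{i'\succeq_j i}\tilde s_{i'j}=\min\Big\{\sum_{i'\succeq_j i}s_{i'j}(\pi(S_j)),\ \sum_{i'}s_{i'j}(\pi(S))\Big\}\ \ge\ \sum_{i'\succeq_j i}s_{i'j}(\pi(S)).$$

Values are nonnegative and nonincreasing along the preference order. Summation by parts gives $\sum_iv_{ij}\tilde s_{ij}\ge\sum_iv_{ij}s_{ij}(\pi(S))$, as needed.

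For statement (3), fix $i$. Feasibility of $\pi(S)$ gives $\sum_jw_{ij}b_{ij}(\pi(S))\le1$. With $d=\lceil\log\Delta\rceil$, it remains to show that $\sum_jw_{ij}s^\circ_{ij}\le2\kappa(d+1)$.

Partition each interval $[k,k+1)$, for $0\le k<\kappa$, into $d+1$ *stages*. The stage of a cutoff $\pi_i$ is determined by which of the following intervals contains $k+1-\pi_i$:

$$(2^{-1},1],\quad(2^{-2},2^{-1}],\quad\dots,\quad(2^{-d},2^{-d+1}],\quad(0,2^{-d}].$$

Fix a stage within $[k,k+1)$. Let $J$ consist of the items $j$ for which $s^\circ_{ij}>0$ and $\pi_i(S_j)$ lies in this stage. Let $\pi'$ be the cutoffs just after the last item of $J$ arrives.

Each $j\in J$ was offered more than $\delta\ge2^{-d}$ on arrival. So either $k_{ij}>k$ and its offer equals $1$ throughout the stage, or $k_{ij}=k$ and the stage is not the last one listed. In both cases $\varphi_{ij}(\pi')\ge\varphi_{ij}(\pi(S_j))/2$. Also $\rho_{ij}(\pi')\ge\rho_{ij}(\pi(S_j))$. By (1),

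$$x_{ij}(\pi')\ge\tfrac12x_{ij}(\pi(S_j))\ge\tfrac12s^\circ_{ij}.$$

Feasibility of $\pi'$ gives $\sum_{j\in J}w_{ij}s^\circ_{ij}\le2$. No surplus is recorded when $\pi_i=\kappa$, so summing over the stages completes the proof. ∎

**Proof of Lemma 4.3.** Toss a fair coin at the start. According to the outcome, use only pairs with $w_{ij}\le1/2$ or only pairs with $w_{ij}>1/2$. Condition on the coin. We maintain probability exactly $y_{ij}/3$ for every pair in use.

When a new item $j$ arrives, first keep each held pair $(i,j')$ independently with probability $y_{ij'}^{\rm new}/y_{ij'}^{\rm old}$. This restores the invariant for old items, and the expected load of each knapsack is now at most $1/3$.

For either outcome of the coin, $j$ can fail to fit in $i$ only if the load of $i$ exceeds $1/2$. By Markov's inequality, it fits with probability $f_i\ge1/3$. The number $f_i$ is determined by the coin and the input so far. Independently select at most one knapsack, choosing $i$ with probability $y_{ij}$. If this pair is in use and $j$ fits, admit it with probability $1/(3f_i)$. This establishes the invariant for $j$. Averaging over the coin gives $y_{ij}/6$. ∎

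**Proof of Corollary 4.5.** Choose $u\in\{0,1\}$ uniformly. Partition the positive values into windows $[(2m)^{2r+u},(2m)^{2r+u+2})$ for $r\in\mathbb Z$. Run CCT with $\theta=(2m)^2$ on the edges in the highest window seen so far. When a higher window appears, remove everything and restart.

For each $u$, the resulting state is that of a run of CCT on the edges of the highest window. The algorithm is therefore TIF. For one of the two choices of $u$, that window contains $[v_{\max}/(2m),v_{\max}]$. The remaining edges then contribute at most $v_{\max}/2\le\mathrm{OPT}/2$ to any matching. The ratio of Theorem 4.4 grows by a factor of at most $4$. ∎

## D Proofs for Section 4.3

### D.1 Guarantees implied by fairness

Fix an integer $t\ge1$, and put $A=\lceil32\gamma\rceil$ and $C=2^t$. Throughout this appendix, every knapsack holds $C$ items. An item is *legal* if it has at most $A^t$ eligible knapsacks and a single value, which is a power of two in $[1,\theta]$. All items are legal.

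Replacing each knapsack by $C$ unit knapsacks turns such an instance into a matching instance of degree at most $(2A)^t$, with the same optimum. So if $\Delta\ge(2A)^t$, the hypothesis of Theorem 4.8 gives a $\gamma$-TIF, $c$-competitive algorithm $\mathrm{ALG}_m$ in the present model for every $m$.

We first remove the dependence on names and on $m$. Given an instance $S$ and a large $m$, name its knapsacks and its items by independent uniformly random injections into $[m]$. Define

$$p^m_j(S)=\mathbb E_{\rm names}\Big[\min_\sigma\Pr[\mathrm{ALG}_m\text{ holds }j\text{ after }\sigma]\Big],$$

where $\sigma$ ranges over the orderings of $S$. There are countably many pairs $(S,j)$ up to isomorphism. A diagonal argument gives a subsequence of values of $m$ along which all these numbers converge. Call the limits $p_j(S)$. They are invariant under isomorphism, and

$$p_j(T)\le p_j(S)\quad(j\in S\subseteq T),\qquad\qquad\sum_{j\in S}v_jp_j(S)\ge\mathrm{OPT}(S)/\bar c.\tag{3}$$

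For the first inequality, extend the worst ordering of $S$ for $j$ to an ordering of $T$. For the second, fix any ordering, and use the fact that each item's minimum probability is at least $1/\gamma$ times its probability under that ordering.

A set of items *avoids* a set $R$ of knapsacks if none of the items is eligible for a knapsack of $R$. For an instance $K$ and $j\in K$, define the *guarantee*

$$q_j(K,R)=\inf\{p_j(K\cup F):F\text{ is a finite set of new items avoiding }R\}.$$

The items of $F$ may use new knapsacks. Guarantees are invariant under isomorphisms of $(K,R)$. Let $\mathrm{OPT}_R(K)$ be the optimum using only knapsacks of $R$.

By *$M$ twins of $K$ over $R$* we mean $M$ copies of the items of $K$, where each copy has a private copy of $R$ and all other knapsacks are shared.

**Lemma D.1.**

1. *If $R'\subseteq R$, then $q_j(K,R')\le q_j(K,R)$.*
2. *If $K\subseteq S$ and $S\setminus K$ avoids $R$, then $p_j(S)\ge q_j(S,R)\ge q_j(K,R)$ for $j\in K$.*
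3. *For each $\varepsilon>0$, some finite $F$ avoiding $R$ satisfies $p_j(K\cup F)\le q_j(K,R)+\varepsilon$ for all $j\in K$.*
4. *$\sum_{j\in K}v_jq_j(K,R)\ge\mathrm{OPT}_R(K)/\bar c$.*

*Proof.* Parts 1 and 2 follow from the definition. For part 3, choose a suitable set for each $j$, take the union, and apply monotonicity from (3).

For part 4, take $F$ from part 3. Let $T$ consist of $F$ and $M$ twins of $K$ over $R$. Each twin together with $F$ is isomorphic to $K\cup F$. By (3),

$$\frac{M\cdot\mathrm{OPT}_R(K)}{\bar c}\le\sum_{j\in T}v_jp_j(T)\le M\sum_{j\in K}v_j\big(q_j(K,R)+\varepsilon\big)+\sum_{j\in F}v_j .$$

Divide by $M$, let $M\to\infty$, and then let $\varepsilon\to0$. ∎

### D.2 Groups and their shares

Let $Z=\mathbb F_2^{[t]\times[A]}$, with standard basis $e_{b,u}$. We view a vector as $t$ *blocks* of $A$ bits. Define

$$\Gamma=\{e_{1,u_1}+\dots+e_{t,u_t}:u_1,\dots,u_t\in[A]\},\qquad Z_a=\{z\in Z:z_{b,1}=0\text{ for all }b\le a\}.$$

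Thus $|\Gamma|=A^t$ and $Z=Z_0\supset Z_1\supset\dots\supset Z_t$, with each subspace half the size of the previous one.

Given values $v_1,\dots,v_n$, index the knapsacks by $Z^n$. For $k\in[n]$ and $z\in Z^n$, the item $(k,z)$ has value $v_k$. It is eligible for the $A^t$ knapsacks obtained from $z$ by adding a vector of $\Gamma$ to its $k$-th component.

Let $H(v_1,\dots,v_n)$ consist of the items $(k,z)$ with $z_l\in Z_t$ for all $l\ne k$. The items with first entry $k$ form *group $k$*, which has $C|Z_t^n|$ members. The *share* $g_k(v_1,\dots,v_n)$ is the average over group $k$ of

$$q_j\big(H(v_1,\dots,v_n),\,Z_t^n\big).$$

**Lemma D.2.** *Groups with equal values have equal shares. Appending a value does not increase any existing share. Finally, $\sum_kv_kg_k(v_1,\dots,v_n)\ge\max_kv_k/\bar c$.*

*Proof.* Exchanging two components with equal values is an automorphism preserving $Z_t^n$. This proves the first claim.

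For the second, fix $y\in Z_t$. In $H(v_1,\dots,v_{n+1})$, the items of groups $1,\dots,n$ with last component $y$ form a copy of $H(v_1,\dots,v_n)$ on $Z^n\times\{y\}$. Any set $F$ avoiding $Z_t^n$ can be attached to this copy, using new knapsacks for those outside $Z^n$. It then avoids $Z_t^{n+1}$. By (3), no item's guarantee increases.

For the third, we pack all of group $k$ into $Z_t^n$. For item $(k,z)$, choose $u_b=1$ if $(z_k)_{b,1}=1$, and $u_b=2$ otherwise. The corresponding knapsack lies in $Z_t^n$. Each knapsack of $Z_t^n$ receives exactly one item for each of the $2^t=C$ possible patterns of these bits. Now apply Lemma D.1(4). ∎

**Proof of Lemma 4.6.** We build the sequence in rounds, each of which appends copies of one value $v$. At the start of a round we maintain

$$\sum_lv_lg_l\le\frac{v}{2\bar c},\tag{4}$$

where the shares refer to the current sequence. Begin with the empty sequence and $v=1$.

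Let $f(n)$ be the common share of the new groups if $n$ copies of $v$ are appended. By Lemma D.2 and (4), $f$ is nonincreasing and $nf(n)\ge1/(2\bar c)$. For $b=0,\dots,h-1$, put

$$\lambda_b=2\bar c\,2^bf(2^b)\ge1.$$

Since $\sum_{r\ge0}(r+1)2^{-r}=4$, there is an integer $r\ge0$ such that at least $h(r+1)2^{-r}/4$ indices satisfy $2^r\le\lambda_b<2^{r+1}$. Let $b$ be the last of these indices, and append $2^b$ copies of $v$.

The shares on arrival in this round are $f(1),\dots,f(2^b)$. Each is at least $2^{-h}/\bar c$, and

$$\sum_{n\le2^b}f(n)\ \ge\ \sum_{b'\le b}2^{b'-1}f(2^{b'})\ =\ \frac1{4\bar c}\sum_{b'\le b}\lambda_{b'}\ \ge\ \frac{h(r+1)}{16\bar c}.$$

The left side of (4) is now at most $v(1+\lambda_b)/(2\bar c)\le2^{r+2}v/(2\bar c)$. We may therefore replace $v$ by $2^{r+2}v$. Continue while $v\le\theta$.

There is at least one round, and at termination $\sum(r+2)>\log\theta$, summing over rounds. Hence $\sum(r+1)\ge\max\{1,\tfrac12\log\theta\}\ge(1+\log\theta)/3$, which proves the lemma. ∎

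### D.3 Proof of Lemma 4.7

Fix $v_1,\dots,v_N$ with $\hat g_k\ge2e^{-t/16}$ for all $k$. We choose $a_1,\dots,a_N\in[t]$ in order, and define

$$X_k=Z_{a_1}\times\dots\times Z_{a_k},\qquad P_k=Z_{a_1-1}\times\dots\times Z_{a_k-1},\qquad R_k=P_{k-1}\times(Z_{a_k-1}\setminus Z_{a_k}).$$

Here $X_0$ and $P_0$ are the empty product. The set $X_k$ will be active after phase $k$, and $R_k$ will receive no items after phase $k$. Knapsacks outside $P_N$ will have negligible total capacity.

Let $K_k$ be the instance on $Z^k$ with items

$$(l,z),\qquad l\le k,\quad z\in X_{l-1}\times Z^{k-l+1}.$$

We call $l$ the *phase* of the item, and write $J_k$ for the items of phase $k$ in $K_k$. The instance $K_k$ depends only on $a_1,\dots,a_{k-1}$.

**Step 1: choosing $a_k$.** For $0\le a\le t$, let $\mu_a\le1$ be the average of $q_j(K_k,P_{k-1}\times Z_a)$ over $j\in J_k$.

We claim that $\mu_t\ge\hat g_k$. Partition $X_{k-1}$ into cosets $Y$ of $Z_t^{k-1}$. For each $Y$, the instance $K_k$ contains a translate of $H(v_1,\dots,v_k)$ under which $Z_t^k$ becomes $Y\times Z_t$. All other items of $K_k$ avoid $Y\times Z_t$, and $Y\times Z_t\subseteq P_{k-1}\times Z_t$. The $k$-th groups of these translates partition $J_k$. The claim follows from Lemma D.1(1) and (2).

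Let $a_k$ be the largest $a\in[t]$ with $\mu_{a-1}\le4\mu_a$. Some $a>t/2$ satisfies this, since otherwise $\mu_{\lfloor t/2\rfloor}\ge2^t\hat g_k>1$. Writing $a=a_k$, we obtain

$$a>t/2,\qquad\mu_{a-1}\le4\mu_a,\qquad\mu_a\ge4^{t-a}\hat g_k.\tag{5}$$

**Step 2: items on one side of the cut have guarantees from the other.** For $j=(k,z)\in J_k$, put $\beta_b(j)=(z_k)_{b,1}\in\{0,1\}$ and $q_j=q_j(K_k,P_{k-1}\times Z_a)$.

Permuting the first $a$ blocks of the $k$-th component is an automorphism of $K_k$ that preserves $J_k$ and $P_{k-1}\times Z_a$. For uniformly random $j\in J_k$, the bits $\beta_b(j)$ are independent and uniform. Hoeffding's inequality gives $\Pr[\sum_{b\le a}\beta_b<a/4]\le e^{-a/8}$. Since $q_j\le1$,

$$\mathbb E[q_j\beta_a(j)]=\mathbb E\Big[q_j\cdot\frac1a\sum_{b\le a}\beta_b(j)\Big]\ge\frac{\mu_a-e^{-a/8}}4\ge\frac{\mu_a}8 .$$

The last inequality uses $e^{-a/8}\le e^{-t/16}\le\hat g_k/2\le\mu_a/2$.

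Let $J_k^0=\{j\in J_k:\beta_a(j)=0\}$. Adding $e_{a,1}$ to the $k$-th component is also an automorphism of $K_k$. It flips $\beta_a$, preserves $P_k$, and exchanges $P_{k-1}\times Z_a$ with $R_k$. Consequently,

$$\sum_{j\in J_k^0}q_j(K_k,R_k)\ge\frac{\mu_a|J_k|}8,\qquad\sum_{j\in J_k^0}q_j(K_k,P_k)=\frac{\mu_{a-1}|J_k|}2\le2\mu_a|J_k| .$$

We have $\gamma/A\le1/32$ and $|J_k|=2^a|X_k|$. By (5), $2^a\mu_a\ge C\hat g_k$. Therefore

$$\sum_{j\in J_k^0}\Big(q_j(K_k,R_k)-\frac\gamma A\,q_j(K_k,P_k)\Big)\ \ge\ \frac{\mu_a|J_k|}{16}\ \ge\ \frac{C\hat g_k|X_k|}{16}.\tag{6}$$

**Step 3: the input.** For each $k$ and each $y\in Z_{a_{k+1}}\times\dots\times Z_{a_N}$, consider the items of $K_N$ whose phase is at most $k$ and whose last $N-k$ components equal $y$. They form a copy $K_k^y$ of $K_k$ on $Z^k\times\{y\}$. In this copy, the knapsacks belonging to $P_N$ are exactly $P_k\times\{y\}$. For each $k$ there are $|X_N|/|X_k|$ choices of $y$.

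Fix $\varepsilon>0$. Apply Lemma D.1(3) to every pair $(K_k^y,P_k\times\{y\})$, using new knapsacks for any needed outside $Z^k\times\{y\}$. The union $F$ of the resulting sets avoids $P_N$. By (3),

$$p_j(K_k^y\cup F)\le q_j(K_k,P_k)+\varepsilon\tag{7}$$

for every $j\in K_k^y$, where we identify items with their originals in $K_k$.

Let $W$ consist of $Z^N\setminus P_N$ and all new knapsacks used by $F$. Enlarge $F$ so that it contains the same number of copies of every legal item with eligible set inside $W$. Then $F$ is still finite, avoids $P_N$, and satisfies (7). In addition, every permutation of $W$ extends to an automorphism of $F$.

The final instance consists of $F$ and $M$ twins of $K_N$ over $P_N$. Present $F$ first, then phase $1$ of all twins, then phase $2$, and so on. Use an independent uniformly random order within $F$ and within each phase, and random names as in D.1. Let $T_k$ be the set of items presented by the end of phase $k$.

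In each twin, and for each $k$ and $y$, *mark* the items of $K_k^y$ that correspond to $J_k^0$.

**Step 4: where marked items are held.** Run $\mathrm{ALG}_m$ on this input, for large $m$. Fix a marked item $j=(k,z)$ with suffix $y$, and write $a=a_k$.

First, $j$ is held at the end with probability at least $p^m_j(T_N)$. Every item of $T_N$ outside this twin's copy of $K_k^y$ avoids this twin's copy of $R_k\times\{y\}$. Indeed, these knapsacks lie in $P_N$, so they are private to the twin and avoided by $F$. Items of phase at most $k$ with a different suffix cannot reach them. Items of later phases are eligible only for knapsacks whose $k$-th component lies in $Z_a$. Lemma D.1(2) gives

$$p_j(T_N)\ge q_j(K_k,R_k).\tag{8}$$

Second, each knapsack eligible for $j$ is specified by a tuple $(u_1,\dots,u_t)$. Call it *crossing* if $u_a=1$. We bound the probability that $j$ is held in a crossing knapsack.

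Let $\tau$ permute the $A$ bits of block $a$ in component $k$, and consider the map $x\mapsto z+\tau(x+z)$ on $Z^N$. It preserves $P_N$, because $Z_{a-1}$ places no condition on block $a$. It preserves each phase $l\le k$ and its eligibility relation, because $\tau$ preserves $\Gamma$ and membership in phase $l$ depends only on components before $l$. It also fixes $j$. Applied to all twins and extended to $F$, it is an automorphism of $T_k$ that preserves $F$ and the phases. It replaces $u_a$ by $\tau(u_a)$ in the tuples of $j$.

Names and orders within phases are uniformly random. Hence, at the end of phase $k$, each of the $A$ values of $u_a$ accounts for the same probability of holding $j$. By $\gamma$-TIF, the total probability that $j$ is held at that time is at most $\gamma p^m_j(T_k)$. Items never move, so at the end of the input $j$ is held in a crossing knapsack with probability at most $(\gamma/A)\,p^m_j(T_k)$.

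Third, every non-crossing knapsack eligible for $j$ is either shared among the twins or lies in this twin's copy of $X_N$. To see this, note that its components $l\ne k$ lie in $Z_{a_l}$. If it is not shared, its $k$-th component lies in $Z_{a-1}$. That component has bit $(a,1)$ equal to $\beta_a(j)=0$, so it lies in $Z_a$.

**Step 5: capacity.** The $M$ copies of $X_N$ and the shared knapsacks in $Z^N\setminus P_N$ together hold at most $C(M|X_N|+|Z|^N)$ items. By Step 4,

$$\sum_{k=1}^N\ \sum_{\substack{j\text{ marked}\\ \text{in phase }k}}\Big(p^m_j(T_N)-\frac\gamma A\,p^m_j(T_k)\Big)\ \le\ C\big(M|X_N|+|Z|^N\big).$$

Let $m\to\infty$ along the subsequence from D.1. By (3) and (7), $p_j(T_k)\le q_j(K_k,P_k)+\varepsilon$ for each marked item of phase $k$. Combining this with (8) and (6),

$$\sum_{k=1}^NM\,\frac{|X_N|}{|X_k|}\Big(\frac{C\hat g_k|X_k|}{16}-\varepsilon|J_k|\Big)\ \le\ C\big(M|X_N|+|Z|^N\big).$$

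Divide by $CM|X_N|$, let $M\to\infty$, and then let $\varepsilon\to0$. This gives $\sum_k\hat g_k\le16$. ∎
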